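# Technical Report: On the Trade-off between Probe Length and Sample Count for Compressive Toeplitz Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse channel of length $N$ can be identified by sending a probe of length $P$ and keeping $J$ output samples. We ask how small $P$ and $J$ can be at the same time. For every probe with $P\le N$ and every set of $J\le N/8$ sampling times, stable recovery of $S$-sparse channels requires $PJ\gtrsim NS\log(N/J)$ when $S$ is large. So does the Restricted Isometry Property (RIP). We show that this bound is sharp for stable recovery when $N/J\gtrsim\log^6S$ and $J\gtrsim S\log(N/J)$: a Gaussian probe with jittered sampling attains it. The jitter cannot simply be omitted. If every $D$-th output is kept, with $D\ge\log^6S$, then the lower bound on $P$ grows by a factor of order $(1+\log S/\log D)^{0.3}$, for every probe no longer than the channel. Our construction gives robust $\ell_1$ recovery and a lower isometry bound, but we do not prove the two-sided RIP for it.

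## I. Introduction

A receiver usually learns a communications channel by observing its response to a known probe. Let $a\in\mathbb R^N$ be the impulse response and $\phi\in\mathbb R^P$ the probe, both indexed from $0$ and extended by zero. Recording the output at times $i_1,\dots,i_J$ gives

$$y=\Phi a,\qquad y_k=(\phi*a)(i_k). \tag{1}$$

Thus $\Phi$ consists of $J$ rows of an $(N+P-1)\times N$ Toeplitz matrix.

Yap and Rozell [1] point out that sparsity can be used either to shorten the probe or to reduce the number of samples, and they treat the two cases separately. For a Gaussian probe, they obtain the RIP from $P\gtrsim S^2\log N$ when all outputs are kept, and from $J\gtrsim S^2\log(N/S)$ when $P\ge N+J-1$. The second bound is the same for all sampling patterns. We study how far both savings can be combined, and whether the pattern then matters.

For $J<N$, we measure the quality of $\Phi$ by

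$$\kappa(\Phi):=\min_{0\ne v\in\ker\Phi}\frac{\|v\|_1^2}{\|v\|_2^2}.$$

Up to constants, this is the largest sparsity at which stable recovery is possible [2]. Let $\sigma_S(a)$ be the $\ell_1$ distance from $a$ to the $S$-sparse vectors. If any decoder $\Delta$ satisfies $\|a-\Delta(\Phi a)\|_2\le B\sigma_S(a)/\sqrt S$ for all $a$, then testing on the null space gives $\kappa(\Phi)\ge S/B^2$. The RIP of order $S$ and conditioning $\epsilon$ requires $\big|\|\Phi a\|_2^2-\|a\|_2^2\big|\le\epsilon\|a\|_2^2$ for all $S$-sparse $a$. By (3) below, it implies $\kappa(\Phi)\ge S(1-\epsilon)/(1+\epsilon)$. An upper bound on $\kappa$ therefore limits both the RIP and every decoder.

Most earlier results on compressive convolution use a probe as long as the channel. Krahmer, Mendelson and Rauhut [3] proved the RIP for partial random circulant matrices with $J\gtrsim S\log^2S\log^2N$. The work closest to our construction is that of Mendelson, Rauhut and Ward [4]. With random sampling times, they obtain robust recovery from the optimal $J\asymp S\log(eN/S)$ samples when $S\lesssim\sqrt{N/\log N}$. Above this threshold they lose logarithmic factors, needing $S\log^3N\log\log N$ samples for $S=N^\alpha$, $1/2<\alpha<1$. Short random filters followed by uniform downsampling were proposed and studied numerically by Tropp et al. [5]. Known obstructions include the Gelfand width bound [6, 7] and lower bounds on the column sparsity of RIP matrices [8].

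This report makes two contributions. First, in the range stated in the abstract, we show that the shortest probe allowing stable recovery has length

$$P\asymp \frac NJ\,S\log\frac NJ .$$

The lower bound is a simple localization of the width bound. The work lies in the construction, which has to remove the logarithmic loss of [4] above the square-root threshold. Second, we prove stronger lower bounds for equally spaced samples. They hold for every probe, random or designed, and cover both uniform downsampling and contiguous sampling.

Throughout, $c$ and $C$ denote positive absolute constants, logarithms are natural, and $e(x):=\exp(2\pi ix)$.

## II. Anti-Concentration for Families of Gaussian Vectors

We use two known facts. The first is the Garnaev–Gluskin bound [6, 7]. Every subspace of $\mathbb R^n$ of codimension at most $m$, where $0<m<n$, contains a vector $v\neq0$ with

$$\frac{\|v\|_1^2}{\|v\|_2^2}\le C\Big(1+\frac{m}{\log(en/m)}\Big). \tag{2}$$

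The second is a form of Maurey's sampling argument, used in [9, 4]. Suppose that $\|\Phi a\|_2\ge\alpha\|a\|_2$ for all $S$-sparse $a$, and that the columns of $\Phi$ have norm at most $\beta$. Then

$$\alpha^2\|x\|_2^2\le\|\Phi x\|_2^2+\beta^2\|x\|_1^2/S\qquad\text{for all }x. \tag{3}$$

To see this, draw a coordinate $t$ with probability $|x_t|/\|x\|_1$, and form the vector whose only nonzero entry is $\operatorname{sign}(x_t)\|x\|_1$ at $t$. The average $x'$ of $S$ independent copies is $S$-sparse and has mean $x$. Hence $\mathbb E\|\Phi x'\|_2^2$ lies between the two sides of (3).

Our new tool says that a single Gaussian vector is spread out by every member of a large family of matrices.

**Theorem II.1.** *Let $\mathcal V$ be a set of real $2n\times n$ matrices, $n\ge3$, and let $H\ge1$. Suppose that each $V\in\mathcal V$ has rows of norm at most $1$, $\|V\|_F^2=n$, and operator norm $\|V\|\le\sqrt H$. Suppose also that, for each $t>0$, $\mathcal V$ contains a $t$-net in operator norm of size at most $\exp(H/t^2)$. Let $g\in\mathbb R^n$ be standard Gaussian. If $n\ge CH\log^4n$, then with probability at least $1-1/n$, every $V\in\mathcal V$ satisfies*

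$$\#\{i:|(Vg)_i|>1/4\}\ge 2n/25 .$$

*Proof:* See Appendix A.

Chaining with the triangle inequality, as in [4], pays for the mean size of an increment at every scale. We chain a martingale instead, so only the fluctuations accumulate.

## III. The Trade-off for Toeplitz Matrices

We begin with a bound that holds for all probes and patterns.

**Theorem III.1 (Arbitrary sampling).** *If $P\le N$ and at most $J\le N/8$ samples are taken, then*

$$\kappa(\Phi)\le C\Big(1+\frac{PJ}{N\log(N/J)}\Big).$$

*Proof:* There are at least $N/(2P)$ disjoint windows of $P$ consecutive columns. The support of a row meets at most two of them. Some window therefore meets at most $4PJ/N\le P/2$ rows. Apply (2) to the null vectors supported in this window. ■

To attain the bound, let $P=RD$ for integers $R$ and $D\ge2$. Take $\phi=g/\sqrt R$, where $g\in\mathbb R^P$ is standard Gaussian. For $0\le k<R$, choose an integer $\omega_k$ uniformly from $[kD,(k+1)D)$, with all choices independent of each other and of $g$. Put $\Omega=\{\omega_0,\dots,\omega_{R-1}\}$, and sample at all times in

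$$(\Omega+P\mathbb Z)\cap[0,N+P-2]. \tag{4}$$

We call this *jittered sampling*. It keeps one output in each block of $D$, so $J\le\lceil(N+P-1)/D\rceil$.

**Lemma III.1.** *Suppose that*

$$P\ge CS\big(D\log D+\log^6(2S)\big). \tag{5}$$

*With probability at least $1-4/P$, the following holds for every $N$. The matrix $\Phi$ given by the Gaussian probe and (4) has columns of norm at most $2$, and $\|\Phi a\|_2\ge\|a\|_2/60$ for all $S$-sparse $a$.*

*Proof:* See Appendix B.

**Theorem III.2 (Jittered sampling).** *Suppose that (5) holds with a sufficiently large constant. With probability at least $1-4/P$, the matrix of Lemma III.1 satisfies, for every $N$ and every $x\in\mathbb R^N$,*

$$\|x\|_2\le60\|\Phi x\|_2+\frac{\|x\|_1}{4\sqrt S}. \tag{6}$$

*Consequently, if $\|y-\Phi a\|_2\le\eta$ and $\hat a$ minimizes $\|\hat a\|_1$ subject to $\|y-\Phi\hat a\|_2\le\eta$, then*

$$\|\hat a-a\|_2\le240\eta+\sigma_S(a)/\sqrt S.$$

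*Proof:* Lemma III.1 and (3), both at sparsity $480^2S$, give (6). For $h=\hat a-a$, feasibility gives $\|\Phi h\|_2\le2\eta$, and minimality gives $\|h\|_1\le2\sqrt S\|h\|_2+2\sigma_S(a)$. Substitute these into (6). ■

**Corollary III.1 (Sharp trade-off).** *Suppose that $S\ge C$, $N/J\ge C\log^6S$ and $J\ge CS\log(N/J)$. The least $P$ for which some probe and some set of at most $J$ sampling times give $\kappa(\Phi)\ge S$ is within absolute constant factors of $(N/J)\,S\log(N/J)$.*

*Proof:* The lower bound follows from Theorem III.1 when $P\le N$, and from the third hypothesis when $P>N$. For the upper bound, take $D=\lceil3N/J\rceil$ and $R=\lceil C'S\log D\rceil$ for a large constant $C'$. The hypotheses give (5) and $P\le N$. The number of samples is at most $2N/D+1\le J$, and (6) gives $\kappa(\Phi)\ge16S$. ■

We now turn to equally spaced samples. In this case many null vectors remain null after translation, which lets us work one frequency at a time. Many frequencies turn out to share an approximate null vector, as though the matrix contained a repeated block. Superposing these frequencies produces a more concentrated null vector.

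To state this precisely, consider arrays $x=(x_0,\dots,x_{A-1})$ of finitely supported complex sequences on $\mathbb Z$. Norms are taken over all entries. Convolution and multiplication by a scalar sequence act on each component. Let $X_n$ be the space of arrays whose components are supported in $[0,n)$.

**Lemma III.2.** *Let $V\subset X_{2n}$ and $V'\subset X_n$ be complex subspaces. Suppose that $V'$ has codimension at most $4n$ in $X_n$, and that $p*V'\subset V$ for every sequence $p$ supported in $[0,n)$. Assume $A\ge\max(2,\tfrac14\log n)$ and $\log n\ge C\log A$. Then $V$ contains a vector $v\ne0$ with*

$$\frac{\|v\|_1^2}{\|v\|_2^2}\le\frac{Cn}{(\log A)^{0.7}(\log n)^{0.3}}.$$

*Proof:* See Appendix C.

**Theorem III.3 (Equally spaced sampling).** *Let $R\ge2$ and $D\ge\max(8,\log R)$ be integers with $RD\le N$. Suppose that either*

*(a) $P\le RD$ and all sampling times are congruent modulo $D$; or*

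*(b) $P$ is arbitrary and the sampling times are $R$ consecutive integers.*

*Then, for every probe,*

$$\kappa(\Phi)\le C\Big(1+\frac{R}{(\log D)^{0.7}(\log (RD))^{0.3}}\Big).$$

*Proof:* The first $RD$ columns meet at most $2R$ rows. So (2) proves the claim when $\log R\le C'\log D$, for any fixed $C'$. Otherwise we use Lemma III.2.

In case (a), put $A=D$ and $n=\lfloor R/2\rfloor$. Identify $x\in X_{2n}$ with the channel $a(r+Dt)=x_r(t)$. Let $V$ consist of the arrays for which $\phi*a$ vanishes on the whole residue class being sampled, and let $V'=V\cap X_n$. For $x\in X_n$, the output is supported in $[0,(n+R)D)$. Hence $V'$ has codimension at most $n+R\le4n$. Translating $x$ by $1$ translates $a$ by $D$, so $p*V'\subset V$.

In case (b), let the sampling times be $[i_0,i_0+R)$. Put $A=\lfloor D/2\rfloor$ and $n=R$. Identify $x\in X_{2n}$ with $a(2nr+t)=x_r(t)$, and let $V$ consist of the arrays with $\Phi a=0$. Let $V'$ consist of those $x\in X_n$ for which $\phi*a$ vanishes on $(i_0-n,i_0+n)$. Its codimension is at most $2n$, and again $p*V'\subset V$.

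In both cases $\log A\asymp\log D$ and $\log n\asymp\log(RD)$. The lemma gives a complex null vector. Its real or imaginary part obeys the same bound up to a factor of $2$. ■

Suppose that $S$ is large, $D\ge\log^6S$ and $P=RD\le N$. Jittered sampling achieves $\kappa(\Phi)\ge S$ with $P\asymp SD\log D$. Under uniform downsampling by $D$, every probe needs

$$P\ge c\,SD\log D\,\Big(1+\frac{\log S}{\log D}\Big)^{0.3}. \tag{7}$$

This follows from Theorem III.3 when $\log R\le D$, and is immediate when $R>e^D$. The ratio between the two probe lengths is unbounded whenever $D=S^{o(1)}$ in this range.

## IV. Extensions

Case (b) of Theorem III.3 concerns the contiguous matrices of [1]. When $N/J$ is at least of order $\log J$, it shows that no probe attains the rate $S\log(N/S)$ unless $\log(N/S)\gtrsim\log N$.

For stable recovery, the loss is at most one logarithm. Burstein, Iosevich and Krause [10, Theorem 1.1] show that suitable sets of $O(S\log(2eN/S)\log(2S))$ Fourier rows have $\kappa\ge S$. Close such a set $F\subset\mathbb Z_N$ under negation and use the real probe $\phi_t=\sum_{f\in F}e(ft/N)$ of length $N+|F|-1$. The $|F|$ consecutive outputs starting at time $N-1$ determine those Fourier coefficients through an invertible Vandermonde system.

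We have not determined the best exponent in (7), the sharp trade-off for $N/J\ll\log^6S$, or whether (5) also gives the two-sided RIP.

## Appendix A: Proof of Theorem II.1

For a $2n\times n$ matrix $W$ with rows $w_i$ of norm at most $1$, define

$$G(W)=\frac1{2n}\sum_i\cos\langle w_i,g\rangle\,\exp(\|w_i\|_2^2/2).$$

As a function of $g$, it has Lipschitz constant at most $\sqrt{e/(2n)}\,\|W\|$. Also,

$$|G(W)-G(W')|\le\frac2{\sqrt n}\big(\|(W-W')g\|_2+\|W-W'\|_F\big). \tag{8}$$

For fixed orthogonal projections $\Pi_j$ with increasing ranges, $G(W\Pi_j)$ is a martingale. This follows from the identity $\mathbb E\cos(\alpha+\langle w,g\rangle)=e^{-\|w\|_2^2/2}\cos\alpha$.

*Choice of projections.* Put $M_j=2^{-j}\sqrt H$, and let $\ell$ be the first index with $M_\ell\le10^{-3}$. Then $\ell\le20\log n$. Put $\varepsilon=10^{-5}/\log n$. By hypothesis, we may assume $n\ge128H/\varepsilon^4$.

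For $V\in\mathcal V$ and $1\le j\le\ell$, let $V_j$ be its approximant in a fixed $\varepsilon M_j$-net. For each $i\le j$, take the right singular vectors of $V_i$ with singular value above $M_i$, and let $\Pi_j$ project onto the span of all of them. Set $\Pi_0=0$. Then

$$\operatorname{rank}\Pi_j\le\sum_{i\le j}\frac n{M_i^2}\le\frac{2n}{M_j^2},\qquad \|V_j(I-\Pi_{j-1})\|\le3M_j .$$

For $j=1$, the second bound follows from $\|V_1\|\le M_0$. For $j>1$, it follows from $\|V_{j-1}(I-\Pi_{j-1})\|\le2M_j$ and $\|V_j-V_{j-1}\|\le M_j$. The tuple $(V_1,\dots,V_j)$ determines $\Pi_1,\dots,\Pi_j$, and it takes at most $\exp(2H/(\varepsilon M_j)^2)$ values.

*Concentration.* Fix such a tuple. Given $\Pi_{j-1}g$, the increment $G(V_j\Pi_j)-G(V_j\Pi_{j-1})$ has mean zero and Lipschitz constant at most $4M_j/\sqrt n$. By Gaussian concentration,

$$G(V_j\Pi_j)-G(V_j\Pi_{j-1})\le\varepsilon\quad\text{and}\quad\|\Pi_jg\|_2\le3\sqrt n/M_j, \tag{9}$$

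except with probability $2\exp(-\varepsilon^2n/(32M_j^2))$. Summing over tuples and levels bounds the total failure probability by

$$\sum_{j\ge1}2\exp\big(-4^j\varepsilon^2n/(64H)\big)\le1/(2n).$$

We also have $\|g\|_2\le2\sqrt n$, except with probability $e^{-n/2}\le1/(2n)$.

*Telescoping.* Assume these events hold. By (8) and (9),

$$|G(V\Pi_i)-G(V_j\Pi_i)|\le10\varepsilon\qquad\text{for }i\in\{j-1,j\}.$$

Hence $G(V\Pi_j)-G(V\Pi_{j-1})\le21\varepsilon$. Since $\|V(I-\Pi_\ell)\|\le2M_\ell$, inequality (8) also gives $|G(V)-G(V\Pi_\ell)|\le0.012$. As $G(0)=1$, we obtain $G(V)\le1.1$ for every $V\in\mathcal V$.

Let $\beta$ be the fraction of coordinates of $Vg$ that exceed $1/4$ in modulus. The squared row norms of $V$ average $1/2$, so Jensen's inequality gives

$$G(V)\ge e^{1/4}\cos(1/4)-2\sqrt e\,\beta\ge1.24-3.3\beta .$$

Thus $\beta\ge1/25$. ■

## Appendix B: Proof of Lemma III.1

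Taking the constant in (5) large enough ensures

$$R\ge C_1S\log D,\qquad R\ge400\log P,\qquad P\ge C_1S\log^6P,$$

for any prescribed absolute constant $C_1$.

*Block diagonalization.* For a finitely supported sequence $x$ and $\theta\in[0,1]$, put

$$x^\theta(t)=\sum_{q\in\mathbb Z}x(t+qP)e(-q\theta).$$

Then $x^\theta(t+P)=e(\theta)x^\theta(t)$ and $(g*a)^\theta=g*a^\theta$.

Define a unitary shift on $\mathbb C^P$ by $(U_\theta b)_t=b_{t-1}$ for $t\ge1$ and $(U_\theta b)_0=e(-\theta)b_{P-1}$. Put $T_\theta(b)=\sum_{t=0}^{P-1}b_tU_\theta^t$. This matrix is normal, and its eigenvalues are $\sum_tb_tz^t$ for the $P$ roots of $z^P=e(-\theta)$. Each of its rows has norm $\|b\|_2$. Moreover,

$$T_\theta(b)g=T_\theta(g)b,\qquad\|T_\theta(b)-T_{\theta'}(b)\|\le2\pi|\theta-\theta'|\,\|b\|_1. \tag{10}$$

Let $b_\theta$ be the restriction of $a^\theta$ to $[0,P)$. It is $S$-sparse if $a$ is. Parseval's identity gives

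$$\|a\|_2^2=\int_0^1\|b_\theta\|_2^2\,d\theta,\qquad\|\Phi a\|_2^2=\frac1R\int_0^1\big\|(T_\theta(b_\theta)g)|_\Omega\big\|_2^2\,d\theta .$$

Let $\Sigma$ be the set of $S$-sparse unit vectors in $\mathbb C^P$. For the lower bound on $\|\Phi a\|_2$, it suffices to prove

$$\|(T_\theta(b)g)|_\Omega\|_2\ge\sqrt R/60\qquad\text{for all }\theta\in[0,1],\ b\in\Sigma. \tag{11}$$

This statement does not involve $N$. As in [4], we first show that the full output is spread out, and then sample it.

*Spread.* Fix $0<t\le\sqrt S$ and $b\in\Sigma$. By (10), rounding $\theta$ to a grid of size $C\sqrt S/t$ changes $T_\theta(b)$ by at most $t/4$.

The vector $b$ is a convex combination of the $4P$ vectors obtained by multiplying a coordinate vector by $\pm\sqrt{2S}$ or $\pm i\sqrt{2S}$. Let $b'$ be the average of $k$ independent draws from this combination. Apply Hoeffding's inequality to each of the $P$ eigenvalues. For $k=\lceil CS\log P/t^2\rceil$, some outcome has $\|T_\theta(b-b')\|\le t/4$ at the rounded $\theta$. There are at most $(4P)^k$ possible averages.

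Thus the family $\{T_\theta(b)\}$ is covered by $\exp(CS\log^2P/t^2)$ balls of radius $t/2$, and so contains a $t$-net of that size. All its members have norm at most $\sqrt S$, so the same estimate holds for $t>\sqrt S$ after enlarging $C$.

Stack the real and imaginary parts of each $T_\theta(b)$. The resulting family satisfies the hypotheses of Theorem II.1 with $n=P$ and $H=CS\log^2P$. Hence, with probability at least $1-1/P$, every $T_\theta(b)g$ has at least $P/25$ coordinates of modulus above $1/4$.

The standard Salem–Zygmund estimate also gives, with probability at least $1-1/P$,

$$\Gamma:=\max_{|z|=1}\Big|\sum_tg_tz^t\Big|\le C\sqrt{P\log P}.$$

Fix a vector $g$ with both properties.

*Sampling.* For fixed $(\theta,b)$, the number of large coordinates in $\Omega$ is a sum of independent indicators with mean at least $R/25$. By Chernoff's bound, it is at least $R/50$, except with probability $e^{-R/200}$. When it is, $\|(T_\theta(b)g)|_\Omega\|_2\ge\sqrt R/30$.

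By (10) and $\|g\|_2\le\Gamma$,

$$\|T_\theta(b)g-T_{\theta'}(b')g\|_2\le\Gamma\big(\|b-b'\|_2+2\pi\sqrt S|\theta-\theta'|\big).$$

Since $\Gamma/\sqrt R\le C\sqrt{D\log P}\le CP/S$, the right side is at most $\sqrt R/60$ once both terms in parentheses are at most $cS/P$. There is a net of $[0,1]\times\Sigma$ with this precision and size at most

$$\binom PS(CP/S)^{2S}\cdot C\sqrt S\,(P/S)\le\exp\big(CS\log(DR/S)\big)\le e^{R/400}.$$

The last step uses $R\ge C_1S\log D$. So (11) fails with probability at most $e^{-R/400}\le1/P$.

*Columns.* Column $t$ of $\sqrt R\,\Phi$ contains the $R$ entries $g_{(\omega-t)\bmod P}$, $\omega\in\Omega$, and zeros. Given $\Omega$, its squared norm exceeds $4R$ with probability at most $e^{-R/2}$. There are $P$ residues $t$, and $Pe^{-R/2}\le1/P$. ■

## Appendix C: Proof of Lemma III.2

The first half of the proof adapts the packing argument of [7] to many frequencies at once. The second half uses parallelepipeds of frequencies, a classical obstruction to the equivalence of $L_1$ and $L_2$ norms. See Fournier and Pigno [11], and Bourgain's bound for the Walsh system in the appendix of [12].

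Put

$$L=\log A,\quad \Lambda=\frac{\log n}L,\quad d=\lfloor0.995\log_2\Lambda\rfloor,\quad\varepsilon=\frac{2^{-d}}{100},$$

$$s=1600d^2,\qquad q=\Big\lfloor\frac n{8dL}\Big\rfloor,\qquad m=4q.$$

By hypothesis $\Lambda$ is large, and hence so are $d$ and $n$. In particular, $q\ge n/(16dL)$ and $\log(9/\varepsilon)\le d$. Since $A\ge\Lambda/8$, we also have $4s\le\sqrt A$.

There are at least $(A/4s)^{s/2}\ge e^{400d^2L}$ subsets of $\{0,\dots,A-1\}$ of size $s$ whose pairwise intersections have size less than $s/2$ [13, Lemma 10.12]. Fix a family $\mathcal K$ of $\lceil e^{300d^2L}\rceil$ such sets. For a sequence $p$, write $1_K\otimes p$ for the array equal to $p$ in the components indexed by $K$ and zero elsewhere.

*Pulses.* Let $\psi$ be the $d$-fold convolution of the uniform probability distribution on $\{0,\dots,m-1\}$, and let $\chi=\psi*\psi$. Both are probability distributions bounded by $1/m$. The support of $\psi$ lies in $[0,n)$. The support of $\chi$ lies in $I=[0,2dm)$, and $|I|\le n/L$.

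For $\xi\in\mathbb T=\mathbb R/\mathbb Z$, write $e_\xi(t)=e(\xi t)$, and let $\|\xi\|$ be the distance to $\mathbb Z$. The Fourier transform of $\psi$ satisfies $|\hat\psi(\theta)|\le(2m\|\theta\|)^{-d}$.

Suppose $\|\xi-\xi'\|=j/q$ with $j\ge1$. At each $\theta$, one of $|\hat\psi(\theta-\xi)|$ and $|\hat\psi(\theta-\xi')|$ is then at most $(4j)^{-d}$. Parseval's identity and Cauchy–Schwarz give

$$\|(e_\xi\psi)*(e_{\xi'}\psi)\|_1\le\sqrt{2dm}\,\sqrt{2/m}\,(4j)^{-d}.$$

Summing over the other points of the grid $\xi+q^{-1}\mathbb Z\subset\mathbb T$, we get

$$\sum_{\xi'\ne\xi}\|(e_\xi\psi)*(e_{\xi'}\psi)\|_1\le8\sqrt d\,4^{-d}\le\varepsilon/4. \tag{12}$$

*A repeated approximate null vector.* Call $\xi$ *good* if there are distinct $K,K'\in\mathcal K$ with

$$\operatorname{dist}_{\ell_1}\big((1_K-1_{K'})\otimes e_\xi\chi,\ V\big)\le\varepsilon s. \tag{13}$$

We claim that at least half of the points of each grid are good. Suppose instead that a grid contains a set $B$ of at least $q/2$ points that are not good. Define a seminorm on $X_n$ by

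$$\|x\|_*=\max_{\xi\in B}\operatorname{dist}_{\ell_1}\big((e_\xi\psi)*x,\ V\big).$$

It vanishes on $V'$, so it induces a norm on a space of real dimension at most $8n$.

For each map $F:B\to\mathcal K$, put $x_F=\sum_{\xi\in B}1_{F(\xi)}\otimes e_\xi\psi$. By (12), for $\xi\in B$ the array $(e_\xi\psi)*x_F$ is within $\varepsilon s/4$ of $1_{F(\xi)}\otimes e_\xi\chi$ in $\ell_1$. It follows that

$$\|x_F\|_*\le2s,\qquad\|x_F-x_{F'}\|_*\ge\varepsilon s/2\quad(F\ne F').$$

Comparing volumes gives $|\mathcal K|^{q/2}\le(9/\varepsilon)^{8n}$. Hence $\log|\mathcal K|\le16dn/q\le256d^2L$, which is a contradiction.

Averaging over grids shows that the good frequencies have measure at least $1/2$. So a single pair $K,K'$ satisfies (13) on a set $Y\subset\mathbb T$ of measure

$$\rho\ge1/(2|\mathcal K|^2)\ge e^{-700d^2L}.$$

Put $u=1_K-1_{K'}$. It has between $s$ and $2s$ nonzero entries, each equal to $\pm1$.

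*Superposition.* Choose $\xi,h_1,\dots,h_d,\theta_1,\dots,\theta_d$ independently and uniformly in $\mathbb T$. Applying Cauchy–Schwarz once for each $h_i$ gives

$$\mathbb P\big\{\xi+\nu\cdot h\in Y\text{ for all }\nu\in\{0,1\}^d\big\}\ge\rho^{2^d}\ge n^{-1/10}. \tag{14}$$

The last step holds because $700d^2\Lambda^{0.995}\le\Lambda/10$.

Let

$$f(t)=\prod_{i=1}^d\big(1+e(h_it+\theta_i)\big).$$

The values $f(t)$, $t\in\mathbb Z$, are pairwise independent, and

$$|f(t)|\le2^d,\qquad\mathbb E|f(t)|=(4/\pi)^d,\qquad\mathbb E|f(t)|^2=2^d.$$

Each of the three averages below has weights at most $1/m$, and so has variance at most $16^d/m$. By Chebyshev's inequality,

$$\sum_t\chi(t)|f(t)|\le2(4/\pi)^d,\qquad\sum_t\chi(t)|f(t)|^2\ge2^{d-1},\qquad\frac1{|I|}\sum_{t\in I}|f(t)|^2\le2^{d+1}, \tag{15}$$

except with probability $12\cdot16^d/m\le C(\log n)^6/n<n^{-1/10}$. Fix an outcome for which both (15) and the event in (14) hold.

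The array $x=u\otimes(e_\xi f\chi)$ is a sum of the $2^d$ arrays $u\otimes e_{\xi+\nu\cdot h}\chi$ with coefficients of modulus one. By (13), there is $v\in V$ with $\|v-x\|_1\le s/100$. Then (15) gives

$$\|v\|_1\le5s(4/\pi)^d.$$

To bound $\|v\|_2$ from below, test against $z=u\otimes(e_\xi f1_I)$. We have

$$\langle x,z\rangle\ge s2^{d-1},\qquad\|z\|_\infty\le2^d,\qquad\|z\|_2^2\le4s2^d|I|.$$

So $|\langle v,z\rangle|\ge s2^d/4$, and therefore $\|v\|_2^2\ge s2^d/(64|I|)$. We conclude that

$$\frac{\|v\|_1^2}{\|v\|_2^2}\le1600\,s|I|\Big(\frac8{\pi^2}\Big)^d\le Cd^2\,\frac nL\Big(\frac8{\pi^2}\Big)^d\le C\,\frac nL\,\Lambda^{-0.3},$$

because $0.995\log_2(\pi^2/8)>0.301$. ■
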